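# Dwell Time Versus Overshoot in Event-Triggered Adaptive Control with Dynamic Uncertainty: A Sharp Hölder Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how strong a stability property can accompany a minimum inter-event time (dwell time) when the plant has unmeasured stable dynamics and time-varying uncertainties of unknown size. This is the setting of the event-triggered dynamic gain controller of Zhu and Chen. We show that no deterministic causal zero-order-hold controller gives every plant of this class both robust exponential stability and a locally uniform dwell time. For a planar linear family we find the loss exactly. Suppose the unmeasured state decays at rate $a$, and the controller keeps a dwell time $\tau$ near the origin for the least uncertain member. Then, for the member with uncertainty size $c>(\ln4)/\tau$, an initial state of size $\delta$ can cause an overshoot of order at least $\delta^{\kappa^*}$, where

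$$\kappa^*=\frac{a\tau}{a\tau+\ln\left(e^{c\tau}-\frac12-\frac12\sqrt{2e^{2c\tau}-2e^{c\tau}+1}\right)}<1 .$$

One controller, which does not know $c$, attains this exponent for all $c$. It also globally asymptotically stabilizes, with a dwell time on bounded sets, every nonlinear plant of the class whose unmeasured state can follow the decay $e^{-at}$. Exponential stability remains impossible when only the average event rate is bounded.

## I. Introduction

An event-triggered controller holds its output until a monitored condition calls for an update [2]. Hardware needs these updates to be separated by a dwell time that is valid for a whole set of initial states and uncertainties. Borgers and Heemels [3] formalized such requirements and showed that common triggers violate them under disturbances. For plants with an unmeasured input-to-state stable (ISS) subsystem, called dynamic uncertainty, Liu and Jiang [4] excluded Zeno behavior by using a slowly decaying threshold.

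Zhu and Chen [1, Theorem V.2] treated the harder case in which the size of the uncertainty is unknown. Their dynamic gain controller achieves boundedness, convergence and a dwell time that depends on the initial state. It does not keep small initial states small (Example V.1). When the size is known, fast periodic sampling gives the linear plants considered below exponential stability and a global dwell time. It is natural to ask how much of this an adaptive controller can recover.

With a continuously updated input, switching controllers provide Lyapunov stability for unknown linear time-invariant plants [5], [6]. Recent designs give estimates that hold up to a residual set when no parameter bound is available [7], [8]. Limits of sampled feedback were studied by Xue and Guo; see [9, Section 5]. For an unknown time-invariant drift with known slope bound $L$ and period $h$, stabilization is possible if $Lh<\ln4$ and impossible if $Lh>7.53$. There the period is imposed. Here the controller may sample as fast as each plant requires, and stabilization is possible. To our knowledge, the cost in overshoot has not been identified before.

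The paper makes three contributions.

1. We prove a lower bound on the overshoot of every deterministic causal controller with a dwell time (Theorem III.1) or a bounded average event rate (Theorem III.2). The bounds use linear plants with time-varying coefficients. The reason behind them is that a harmless plant, driven by its unmeasured state, can reproduce the early output of a strongly unstable one.
2. We give one controller that globally asymptotically stabilizes every plant of [1, Theorem V.2], with Lyapunov stability and a dwell time on bounded sets (Theorem IV.1). It needs neither the upper bound on the input gain nor the growth functions used in [1].
3. We give one controller whose overshoot exponent equals the bound of Theorem III.1 for every uncertainty size (Theorem IV.2).

The constructions combine known devices: decaying thresholds [4], exponential weighting [10], gain switching at level crossings [11], and relay control inside a funnel [12]. Model-free event-triggered funnel control with a dwell time was recently obtained in [13], for practical tracking without internal dynamics. The new content is the lower bounds and their sharpness.

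Section II states the problem. Section III proves the lower bounds, and Section IV constructs the controllers. Section V gives examples, and Section VI concludes.

**Notations.** For $\xi=\mathrm{col}(z,x)$ with $z\in\mathbb R^p$ and $x\in\mathbb R$, let $\|\xi\|=\max\{\|z\|,|x|\}$, where $\|z\|$ is the Euclidean norm. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. Differential relations hold almost everywhere.

## II. Problem Formulation

Consider the plant

$$\dot z=q(z,x,d(t)),\qquad \dot x=f(z,x,d(t))+bu,\qquad b>0, \tag{1}$$

where only $x$ is measured. The signal $d$ is piecewise continuous with values in a compact set $\mathbb D$. The functions $q$ and $f$ are $C^2$ and vanish at $(z,x)=0$. None of $q,f,b,\mathbb D$ is known.

**Assumption II.1.** There are a $C^1$ function $V$ and $\underline\alpha,\bar\alpha,\alpha,\sigma\in\mathcal K_\infty$ such that, for all $d\in\mathbb D$,

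$$\underline\alpha(\|z\|)\le V(z)\le\bar\alpha(\|z\|),\qquad \dot V\le-\alpha(\|z\|)+\sigma(|x|),$$

and $\limsup_{s\to0^+}s^2/\alpha(s)<\infty$.

Every plant of [1, Theorem V.2] satisfies this assumption.

A *controller* is any deterministic rule that assigns to a continuous record $x(\cdot)$ events $0=t_0<t_1<\cdots$, finitely or infinitely many, and values $u_k$. The input is $u(t)=u_k$ on $[t_k,t_{k+1})$. The rule must be causal: records that agree on $[0,t]$ give the same events in $[0,t]$, with the same values. Continuous monitoring, a clock and unlimited memory are allowed. Updates that leave the input unchanged need not be counted. Solutions are built one hold interval at a time, until the state escapes or the events accumulate.

**Definition II.1.** A controller has a *$(\tau,R)$-dwell time* on a plant if $t_{k+1}-t_k\ge\tau$ for all $k$, all $d$ and all $\|\xi(0)\|\le R$. It has a *semi-global dwell time* if for every $R>0$ this holds with some $\tau>0$.

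**Definition II.2.** The *overshoot* $\Omega(\delta)$ is the supremum of $\|\xi(t)\|$ over all $t$, all $d$ and all $\|\xi(0)\|\le\delta$. The *Hölder exponent* is

$$\kappa=\sup\{s\in(0,1]:\ \Omega(\delta)=O(\delta^s)\text{ as }\delta\to0^+\},$$

with $\kappa=0$ if the set is empty. The closed loop is *globally asymptotically stable* (GAS) if all solutions are complete, $\Omega$ is finite, $\Omega(0^+)=0$, and $\xi(t)\to0$ uniformly over $d$ and bounded sets of initial states.

Exponential stability is also understood uniformly in $d$. Even its local version implies $\kappa=1$.

The lower bounds use the plants

$$P_c:\qquad \dot z=-az,\qquad \dot x=d_1z+d_2x+u,\qquad |d_1|\le1,\quad |d_2|\le c, \tag{2}$$

where $c\ge0$ and, unless stated otherwise, $a>0$. We also use the plants $Q_c$, obtained by replacing the first equation with $\dot z=-az+d_3x$, $|d_3|\le1$.

**Remark II.1.** These plants satisfy the hypotheses of [1, Theorem V.2] with the same prior data for every $c$. In the notation there, $V=z^2$ and $\bar b=m_1=m_2=1$. Any solution of that problem must therefore handle all $c$ with one controller. Below, the inter-event times are constrained only on $P_0$.

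## III. Lower Bounds on the Overshoot

### A. Growth over One Hold Interval

Fix $\tau>0$ and put $c_0=(\ln4)/\tau$. For $c\ge c_0$, let $E=e^{c\tau}$, $S=\sqrt{2E^2-2E+1}$ and

$$\Gamma(c)=E-\frac{1+S}{2},\qquad v(c)=\frac{1+S}{2(E-1)},\qquad \lambda(c)=\frac{\ln\Gamma(c)}{\tau}. \tag{3}$$

Set $\lambda(c)=0$ for $c<c_0$, and define

$$\kappa^*(c)=\frac{a}{a+\lambda(c)}. \tag{4}$$

At $E=4$ we have $\Gamma=1$. Since $(2E-1)^2=2S^2-1$, the derivative $d\Gamma/dE=1-(2E-1)/(2S)$ lies in $(1/4,1)$. Thus $\Gamma$ is increasing, $E/4\le\Gamma\le E$, and

$$c-c_0\le\lambda(c)\le c. \tag{5}$$

Also, $\Gamma=E-v(E-1)\ge1$ gives $0<v\le1$.

**Lemma III.1.** Let $c\ge c_0$, and consider $\dot x=d_2x+u$ with $|d_2|\le c$ and constant $u$.

1. If $u=-cv\,x(0)$, then $|x(\tau)|\le\Gamma|x(0)|$ for every $d_2$.
2. For every $u$ and $x(0)$ there is a signal $d_2$, with values $\pm c$ and at most one switch, such that $|x(s)|\ge e^{\lambda s}|x(0)|$ for all $s\ge\tau$.

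**Proof:** The case $x(0)=0$ is trivial, so by scaling let $x(0)=1$. Put

$$h_+(s)=v+(1-v)e^{cs},\qquad h_-(s)=\frac{v^2}{1+v}e^{cs}-v .$$

Then $h_+(\tau)=\Gamma$, and by (3),

$$(1+v)\big(h_-(\tau)-h_+(\tau)\big)=2(E-1)v^2-2v-E=0 .$$

The solution of $\dot x=c|x|-cv$ is $h_+$. The solution of $\dot x=-c|x|-cv$ reaches zero at $s_0=c^{-1}\ln(1+1/v)$ and equals $-h_-$ afterwards. Since $h_-(\tau)=\Gamma>0$, we have $s_0<\tau$. For $u=-cv$, comparison with these two solutions gives $-\Gamma\le x(\tau)\le\Gamma$. This proves part 1.

If $u\ge-cv$, take $d_2\equiv c$, so that $x\ge h_+$. The function $\ln h_+$ is convex, vanishes at $0$ and equals $\lambda\tau$ at $\tau$. Hence $\ln h_+(s)\ge\lambda s$ for $s\ge\tau$.

If $u<-cv$, take $d_2=-c\,\mathrm{sgn}\,x$. Then $x$ decreases strictly, and $x(s)\le-h_-(s)$ for $s\ge\tau$. On this range $\dot h_-\ge ch_-\ge\lambda h_-$, so $h_-(s)\ge e^{\lambda s}$. ∎

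### B. Controllers with a Dwell Time

**Lemma III.2.** Let $x$ be a closed-loop record of $P_c$ or $Q_c$ on $[0,T]$, with $|x(0)|\le R$ and $|\dot x-u|\le Re^{-at}$. Then $x$ is also a closed-loop record of $P_0$ on $[0,T]$, with the same events and with $\|\xi(0)\|\le R$.

**Proof:** In $P_0$ take $z(0)=R$ and $d_1=(\dot x-u)e^{at}/R$. Then $|d_1|\le1$, and $(Re^{-at},x)$ solves $P_0$ with input $u$. The controller sees the same record, so it produces the same events and input. ∎

**Theorem III.1.** Let $a\ge0$, and suppose a controller has a $(\tau,R)$-dwell time on $P_0$. Then for every $c>c_0$ and $0<\delta<R/\max\{1,c\}$, its overshoot on $P_c$ satisfies

$$\Omega(\delta)\ge e^{-a\tau}\,(R/c)^{1-\kappa^*(c)}\,\delta^{\kappa^*(c)} . \tag{6}$$

The bound already holds for solutions with $z\equiv0$. In particular, $\kappa\le\kappa^*(c)<1$, and the closed loop is not locally exponentially stable.

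**Proof:** Start $P_c$ at $z(0)=0$, $x(0)=\delta$. At each event $t_k$, the value $u_k$ is fixed by the past. Choose $d_2$ by part 2 of Lemma III.1 and follow this choice until $t_{k+1}$. By causality, changing $d_2$ after $t_{k+1}$ affects neither $t_{k+1}$ nor $u_{k+1}$. This defines a signal $d_2$ and a solution.

Let $[0,t^*)$ be the largest interval on which the solution exists and $c|x(t)|<Re^{-at}$. Since $|\dot x-u|\le c|x|$, Lemma III.2 shows that the events in this interval are at least $\tau$ apart. By induction,

$$|x(t_k)|\ge\delta e^{\lambda t_k}\qquad\text{for all }t_k<t^* .$$

Take $t<t^*$, and let $t_k$ be the last event in $[0,t]$. Put $t'=t_k$ if $t-t_k<\tau$, and $t'=t$ otherwise. In both cases $t'>t-\tau$ and

$$\delta e^{\lambda t'}\le|x(t')|<(R/c)e^{-at'} .$$

Therefore

$$t^*\le\tau+\frac{1}{a+\lambda}\ln\frac{R}{c\delta}.$$

There are finitely many events before $t^*$, and the plant is linear. So the solution exists at $t^*$, and $|x(t^*)|=(R/c)e^{-at^*}$. Substituting the bound on $t^*$ gives (6). ∎

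Stronger demands on the dwell time cost more.

**Corollary III.1.**

1. If one dwell time $\tau$ holds on $P_0$ for all initial states, then $\Omega(\delta)=\infty$ on $P_c$ for all $c>c_0$ and $\delta>0$.
2. If the dwell time $\tau$ holds for $\dot x=w+u$ whenever $|x(0)|\le R$ and $|w(t)|\le R$, then the closed loop with $P_c$ is not Lyapunov stable for any $c>c_0$.
3. If for every $a>0$ the controller has some $(\tau,R)$-dwell time on $P_0$, then its exponent on $P_c$ is $o(1/c)$ as $c\to\infty$.

**Proof:** For part 1, let $R\to\infty$ in (6). Solutions with $z\equiv0$ do not depend on $a$, so Theorem III.1 may be applied with any decay rate for which its hypothesis holds. The rate $0$ gives $\Omega(\delta)\ge R/c$, which is part 2. A rate $a'>0$ gives $\limsup_{c\to\infty}c\kappa\le a'$ by (5). Letting $a'\to0$ proves part 3. ∎

### C. Controllers with a Bounded Average Event Rate

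A controller might try to avoid (6) by using bursts of events to reset $x$ to zero. This fails once $x$ drives the unmeasured state. Let $N(t)$ be the number of events in $[0,t]$.

**Theorem III.2.** Suppose that $N(t)\le N_0+\nu t$ on $P_0$ for all $t$, all $d$ and all $\|\xi(0)\|\le R$. If $c\ge\max\{1,a\}$ and $\lambda_\nu:=c-\nu\ln(60c^2)>0$, then the exponent on $Q_c$ satisfies

$$\kappa\le\frac{a}{a+\lambda_\nu}<1. \tag{7}$$

**Proof:** Start at $z(0)=\delta<R/(1+c)$ and $x(0)=0$. Take $d_2\equiv c$ and $d_3=\mathrm{sgn}\,x$. On $[t_k,t_{k+1})$, take $d_1=1$ if $cx(t_k)+u_k\ge0$, and $d_1=-1$ otherwise.

Consider one hold interval, with time $s$ measured from $t_k$ and with $z_k=z(t_k)>0$. By symmetry, assume $d_1=1$. Since $\dot z=-az+|x|$, we have $z(s)\ge z_ke^{-as}$. The function $\eta=cx+u_k$ satisfies $\dot\eta=c(\eta+z)$ and $\eta(0)\ge0$. Hence

$$\eta(s)\ge\frac{c\,z_k}{a+c}\big(e^{cs}-e^{-as}\big),\qquad \dot x(s)=\eta(s)+z(s)\ge\tfrac12z_ke^{cs}.$$

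In particular, $d_3$ switches at most once in the interval.

If $s\ge1/c$, then $\dot x\ge m:=z_ke^{cs}/(2e)$ on $[s-1/c,s]$. The integral of $|x|$ over this window is therefore at least $m/(4c^2)$, and

$$z(s)\ge e^{-a/c}\frac{m}{4c^2}\ge\frac{z_ke^{cs}}{60c^2}.$$

If $s<1/c$, the same final bound follows from $z(s)\ge z_ke^{-as}\ge z_ke^{cs-2}$. Multiplying over the hold intervals gives

$$z(t)\ge\delta e^{ct}(60c^2)^{-N(t)} .$$

Put $R'=R/(1+c)$ and $\delta'=(60c^2)^{-N_0}\delta$. As long as $\|\xi(t)\|<R'e^{-at}$, Lemma III.2 applies. So the events do not accumulate, and $z(t)\ge\delta'e^{\lambda_\nu t}$. Thus $\|\xi\|$ reaches $R'e^{-at}$ at a time $t^*\le\ln(R'/\delta')/(a+\lambda_\nu)$. At that time,

$$\|\xi(t^*)\|\ge R'(\delta'/R')^{a/(a+\lambda_\nu)} .$$

This proves (7). ∎

**Remark III.1.** The obstruction needs the unknown bound, the unmeasured state and the bounded event rate together. Apply $u_k=-x(t_k)/h_k$ to $P_c$ for a time $h_k\le1$. Gronwall's inequality gives $|x(t_{k+1})|\le C(c)h_k\|\xi(t_k)\|$. Exponential stability then follows in each of three cases.

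- If $c$ is known, use a small constant $h_k$.
- If $z$ is absent, halve $h_k$ after each step that fails to halve $|x|$. The number of halvings is bounded in terms of $c$.
- If $N(t)/t$ may tend to infinity, however slowly, let $h_k\downarrow0$ slowly. Decreasing sampling periods are a standard tool in adaptive control [14].

## IV. Event-Triggered Adaptive Control Design

An *envelope* is a $C^1$ function $r>0$ with $r(0)=1$, $r(t)\to0$, and $0\le-\dot r\le\mu r$ for some constant $\mu$.

**Definition IV.1.** The plant (1) is *$r$-compatible* if for each $\rho>0$ there is a constant $C$ with the following property. For every $T$, every $d$ and every continuous $x$, the bounds $\|z(0)\|\le\rho$ and $|x|\le\rho r$ on $[0,T)$ imply $\|z\|\le Cr$ on $[0,T)$.

The plant $P_c$ is compatible with $e^{-\mu t}$ for $0<\mu\le a$, and $Q_c$ is compatible with it for $0<\mu<a$. The next lemma is proved in the Appendix.

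**Lemma IV.1.** Under Assumption II.1, the plant is compatible with $1/(1+t)$, and with $e^{-\mu t}$ for all sufficiently small $\mu>0$.

### A. An Adaptive Relay

**Algorithm 1** (started at a time $t_s\ge0$). Put $y=x/r$, $\ell=\max\{1,2|y(t_s)|\}$ and $\ell_j=(2-2^{-j})\ell$. Set $j=0$.

1. Hold $u=0$ until $|y|=\ell_j$.
2. At the current event $t_k$, set $u=-2^jr(t_k)\,\mathrm{sgn}\,y(t_k)$. Hold this value until $y=0$ or $|y|=\ell_{j+1}$.
3. If $y=0$, go to step 1. Otherwise increase $j$ by one and go to step 2.

**Lemma IV.2.** Let the plant be $r$-compatible, and let $\rho\ge1$. There are $C\ge1$ and $h>0$, independent of $t_s$ and $d$, with the following property. If $\|z(0)\|\le\rho$ and $|y|\le\rho$ on $[0,t_s]$, then the solution under Algorithm 1 is complete and $\|\xi\|\le Cr$. From $t_s$ on, the input is bounded by $C$ and the events are at least $h$ apart.

**Proof:** By construction, $|y|\le2\ell\le4\rho$ while the solution exists. Compatibility gives $\|\xi\|\le C_1r$. Since $f$ vanishes at the origin and is Lipschitz on bounded sets, $|f|\le C_2r$. Hence

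$$|\dot y-bu/r|\le D:=C_2+4\mu\rho .$$

Choose an integer $J\ge0$ with $b2^J>D$. In step 2 with $j=J$ we have $|u|/r\ge2^J$, so $|y|$ decreases to zero. Thus $j\le J$ and $|u|\le2^J$ throughout.

Between consecutive events, $y$ changes by at least $2^{-J-1}$. During the first unit of time of a hold interval, $|\dot y|\le D+b2^Je^\mu$. We may therefore take

$$h=\min\left\{1,\ \frac{2^{-J-1}}{D+b2^Je^{\mu}}\right\}.$$

The state is bounded and the events do not accumulate, so the solution is complete. ∎

We will use the following bound, obtained by replacing a minimum with a weighted geometric mean:

$$\min\{\delta e^{\Lambda t},e^{-\mu t}\}\le\delta^{\mu/(\mu+\Lambda)},\qquad \mu,\Lambda>0. \tag{8}$$

**Theorem IV.1.** Algorithm 1 with $t_s=0$ makes every $r$-compatible plant (1) GAS, with a semi-global dwell time. For each $\rho\ge1$ there are $C,\Lambda>0$ such that

$$\|\xi(t)\|\le C\min\{\|\xi(0)\|e^{\Lambda t},\,r(t)\}\qquad\text{whenever }\|\xi(0)\|\le\rho. \tag{9}$$

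With $r=1/(1+t)$, this applies to every plant satisfying Assumption II.1. With $r=e^{-\mu t}$, every compatible plant has $\kappa\ge\mu/(\mu+\Lambda)>0$.

**Proof:** Lemma IV.2 gives the dwell time and $\|\xi\|\le Cr$. Choose $\Lambda>0$ so that uncontrolled solutions satisfy $\|\xi(t)\|\le\|\xi(0)\|e^{\Lambda t}$ while $\|\xi\|\le C$. A Lipschitz constant of $(q,f)$ on this ball will do. Since $u=0$ before $t_1$, (9) holds up to $t_1$. For $t\ge t_1$,

$$\|\xi(t)\|\le Cr(t_1)\le C|x(t_1)|\le C\|\xi(0)\|e^{\Lambda t}.$$

This proves (9), which implies GAS. The last two claims follow from Lemma IV.1 and (8). ∎

**Remark IV.1.** On $Q_c$ one may take $\Lambda=c+1$. For each $\mu<a$, the relay therefore has $\kappa\ge\mu/(\mu+c+1)$ for all $c$, and it has a dwell time on $P_0$. So the leading term $a/c$ of (7) cannot be replaced by $a'/c$ with $a'<a$.

### B. A Controller with the Optimal Exponent

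The relay lets a small state grow at the open-loop rate. To reach $\kappa^*(c)$, the controller must reduce this rate to $\lambda(c)$ without knowing $c$. It will search for the gain of Lemma III.1. Because $z$ can mislead the search, the search is restarted from time to time.

Write $x_k=x(k\tau)$, and call $[k\tau,(k+1)\tau]$ step $k$. Group the steps into consecutive epochs $n=1,2,\ldots$, where epoch $n$ has $n^3$ steps. In epoch $n$, use the grid

$$c_i=c_0+i/n,\qquad i=0,\ldots,n^2,$$

and begin with $i=0$. The current gain is $g_k=c_iv(c_i)\le c_0+n$. Step $k$ *fails* if

$$|x_{k+1}|>\big(\Gamma(c_i)+1/n\big)|x_k| .$$

After a failure, replace $i$ with $\min\{i+1,n^2\}$. Finally, put

$$y=e^{at}x,\qquad Y_1=e^{a\tau}(1+2\tau),\qquad Y=e^{a\tau}(Y_1+\tau).$$

**Algorithm 2.**

- *Stage 1.* On step $k$, apply $u=-g_kx_k$, provided $(1+g_k)|y(k\tau)|\le1$.
- *Stage 2.* From the first sampling instant at which this condition is violated, apply $u=-x_k/\tau$ on each step.
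- *Stage 3.* Switch permanently to Algorithm 1 with $r=e^{-at}$ as soon as $|y|>Y$ at a sampling instant, or $|y|=2Y$ at any instant. This rule has priority over the other two.

**Theorem IV.2.** For all $a,\tau,R>0$ there is one controller with the following properties.

1. It has a $(\tau,R)$-dwell time on $P_0$.
2. It makes every $e^{-at}$-compatible plant (1) GAS, with a semi-global dwell time.
3. For every $c\ge0$, its Hölder exponent on $P_c$ equals $\kappa^*(c)$.

By Theorem III.1, no controller with property 1 has a larger exponent on any $P_c$.

**Proof:** Rescaling $\xi$ and $u$ by $R$ preserves $P_c$ and compatibility. So let $R=1$, and use Algorithm 2.

*Part 1.* On $P_0$ with $\|\xi(0)\|\le1$, we have $|\dot x-u|\le e^{-at}$. In a step of Stage 1, both $|x_k|$ and $|u|$ are at most $e^{-ak\tau}$. Hence $|y|\le Y_1$ throughout the step. In a step of Stage 2,

$$|x(k\tau+s)|\le(1-s/\tau)|x_k|+\tau e^{-ak\tau},\qquad 0\le s\le\tau .$$

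By induction, $|y|\le Y_1$ at all sampling instants and $|y|\le Y$ at all times. Stage 3 is never entered, so events occur only at multiples of $\tau$.

*Part 2.* Let $\|\xi(0)\|\le\rho$. Before Stage 3, we have $|y|\le2Y$, and $|u|\le\max\{1,Y/\tau\}e^{-ak\tau}$ on step $k$. As in Lemma IV.2, compatibility bounds $e^{at}\|\xi\|$ and $|\dot y|$ by a constant $D_\rho$. A switch to Stage 3 between sampling instants requires $|y|$ to rise from at most $Y$ to $2Y$. It thus occurs at least $Y/D_\rho$ after the preceding event. After the switch, Lemma IV.2 applies with $\max\{\rho,2Y\}$ in place of $\rho$. This gives completeness, a semi-global dwell time, and

$$\|\xi(t)\|\le C_\rho e^{-at}. \tag{10}$$

For stability, let $\rho=1$ and fix $T$. The gains used up to time $T$ are bounded. By Gronwall's inequality, $\|\xi(t)\|\le L_T\|\xi(0)\|$ for $t\le T$ while Stage 1 lasts, with a constant $L_T$. For small initial states, Stage 1 therefore lasts through $T$. With (10), this gives $\Omega(0^+)\le C_1e^{-aT}$. Let $T\to\infty$.

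*Part 3.* Fix $c\ge0$ and $\varepsilon>0$, and put $\Gamma'=e^{(\lambda(c)+\varepsilon)\tau}$. Since $\Gamma$ is continuous, there is $n_0$ such that every epoch $n>n_0$ has an index $i^*$ with

$$c_{i^*}\ge c,\qquad \Gamma(c_{i^*})+1/n\le\Gamma' .$$

Let $\|\xi(0)\|\le\delta$, where $\delta\le1/(1+c_0)$, so that step $0$ belongs to Stage 1. Then $|z|\le\delta$. Put $W=\tau e^{c\tau}$. Part 1 of Lemma III.1 and superposition show that a step of Stage 1 with index $i^*$ satisfies

$$|x_{k+1}|\le\Gamma(c_{i^*})|x_k|+W\delta .$$

Call a step of epoch $n$ *small* if $|x_k|\le nW\delta$. A step with index $i^*$ can fail only if it is small.

Let $t$ be a time in Stage 1, possibly its end, lying in a step $K$ that began in Stage 1. Let $m$ be the epoch of this step. Put $X=\max\{|x|,\delta\}$. By Gronwall's inequality, $X$ grows during any one step up to time $t$ by at most the factor

$$B_m=e^{c\tau}\big(1+(c_0+m+1)\tau\big).$$

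Let $k_0\le K$ be the last small step, or $k_0=0$ if there is none. Then $X(k_0\tau)\le(1+mW)\delta$.

Consider an epoch $n>n_0$ later than that of $k_0$. It has no small step up to $K$, so its index never passes $i^*$. Hence at most $n^2$ of its steps before $K$ fail. Each of its other steps before $K$ multiplies $X$ by at most $\Gamma'$, because $\Gamma$ is increasing.

Use the factor $B_m$ for all remaining steps. These are:

- at most $m^3$ failures of the kind just counted;
- at most $m^3$ steps in the epoch of $k_0$;
- at most $n_0^4$ steps in the first $n_0$ epochs;
- step $K$ itself.

It follows that

$$|x(t)|\le(1+mW)\,B_m^{\,2m^3+n_0^4+1}\,(\Gamma')^K\,\delta .$$

Since $K\ge(m-1)^4/4$, we have $m^3\ln B_m=o(K)$. So, with $\Lambda=\lambda(c)+2\varepsilon$ and a constant $C$ independent of $\delta$, $d$ and $t$,

$$(2+c_0+m)|x(t)|\le C\delta e^{\Lambda t}. \tag{11}$$

Suppose Stage 1 ends at $t_e$. Every exit condition implies $(2+c_0+m)|y(t_e)|\ge1$, so (11) gives $e^{-at_e}\le C\delta e^{\Lambda t_e}$. For $t\ge t_e$, (10) then yields

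$$|x(t)|\le C_1e^{-at_e}\le C_1C\delta e^{\Lambda t}.$$

Whether or not Stage 1 ends, we obtain $|x(t)|\le C'\min\{\delta e^{\Lambda t},e^{-at}\}$ for all $t$. By (8) and $|z|\le\delta$,

$$\kappa\ge\frac{a}{a+\lambda(c)+2\varepsilon}.$$

Letting $\varepsilon\to0$ gives $\kappa\ge\kappa^*(c)$. The reverse inequality is Theorem III.1 for $c>c_0$, and it is trivial for $c\le c_0$. ∎

## V. Examples

**Example V.1** (The dynamic gain controller). The controller of [1, Theorem V.2] has the form

$$u_k=-\hat\theta(t_k)\varrho(x(t_k))x(t_k),\qquad \dot{\hat\theta}=\gamma\varrho(x)x^2,$$

with $\gamma>0$ and a smooth positive $\varrho$. Fix $\hat\theta(0)$, and put $\theta_1=|\hat\theta(0)|+1$ and $\bar\varrho=\max_{[0,1]}\varrho$. Apply the controller to $P_c$ with $z\equiv0$, $d_2\equiv c\ge\theta_1\bar\varrho+1$ and a small $x(0)>0$.

While $x\le1$ and $\hat\theta\le\theta_1$, the state increases with $\dot x\ge x$. Hence $\hat\theta-\hat\theta(0)\le\gamma\bar\varrho x^2/2$. Under any Zeno-free trigger, $x$ therefore reaches $\min\{1,\sqrt{2/(\gamma\bar\varrho)}\}$, however small $x(0)$ is. The exponent is $0$. The stability assertion of that theorem should thus be read as boundedness and convergence of $\xi$.

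**Example V.2** (Size of the bound). Take $\tau=1$, $a=\ln6$ and $c=\ln21$. Then $S=29$, $v=3/4$ and $\Gamma=6$, so the best possible exponent is exactly $1/2$.

Next take $a=R=1$, $\tau=0.1$ and $c=50$. Then $\Gamma\approx43.3$ and $\kappa^*\approx0.026$. By (6), under any controller with a $(0.1,1)$-dwell time on $P_0$, some solution of $P_{50}$ starts at size $10^{-12}$ and exceeds $9\times10^{-3}$.

## VI. Conclusion

With dynamic uncertainty and time-varying uncertainties of unknown size, event-triggered regulation can be strengthened to global asymptotic stability with a semi-global dwell time. For deterministic controllers, this cannot be strengthened further to exponential stability, or to a dwell time that is independent of the initial state. For the family (2), the best Hölder exponent is given by (4), and one controller attains it for every uncertainty size.

Theorem IV.2 gives $\Omega(\delta)=O(\delta^s)$ for every $s<\kappa^*(c)$ and does not settle the endpoint. The lower bounds use time-varying $d$, so they do not cover plants whose parameters are known to be constant. Under an average event rate, the exponent is determined only to leading order in $1/c$.

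## Appendix

**Proof of Lemma IV.1:** Let $A(d)=\partial_zq(0,0,d)$, and let $\Phi(t,s)$ be the transition matrix of $\dot\zeta=A(d(t))\zeta$. There are $L,\alpha_0>0$ such that, for $\|z\|,|x|,s\le1$,

$$\|q(z,x,d)-A(d)z\|\le L(\|z\|^2+|x|),\qquad \alpha(s)\ge\alpha_0s^2 .$$

We first show that $\Phi$ decays exponentially. Let $G(T)<\infty$ be the supremum of $\|\Phi(\cdot,0)\zeta\|_{L^2[0,T]}$ over all unit vectors $\zeta$ and all $d$. Since $V$ is $C^1$ and has its minimum $0$ at the origin,

$$I(\epsilon):=\max_{\|\zeta\|=1}V(\epsilon\zeta)/\alpha_0=o(\epsilon).$$

Fix $\epsilon>0$ with $\bar\alpha(\epsilon)\le\underline\alpha(1)$ and $LI(\epsilon)\le\epsilon/2$. The solution with $x\equiv0$ and $z(0)=\epsilon\zeta$ satisfies $\|z\|\le1$ and $\int_0^\infty\|z\|^2dt\le I(\epsilon)$. The class of signals $d$ is shift invariant, so variation of constants and Minkowski's inequality give

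$$\epsilon G(T)\le\sqrt{I(\epsilon)}+LI(\epsilon)G(T).$$

Thus $G(T)\le G:=2\sqrt{I(\epsilon)}/\epsilon$ for all $T$.

We now use Datko's argument [15]. With $K=\max_{\mathbb D}\|A\|$, the $L^2$ bound on the last unit interval gives $\|\Phi(t,s)\|\le M_0:=e^K\max\{1,G\}$ for $t\ge s$. Then

$$t\|\Phi(t,0)\zeta\|^2\le M_0^2\int_0^t\|\Phi(s,0)\zeta\|^2ds\le M_0^2G^2 .$$

So $\|\Phi\|\le1/2$ over some fixed length of time, uniformly in $d$. Hence $\|\Phi(t,s)\|\le Me^{-3\mu_0(t-s)}$ for some $M,\mu_0>0$.

Let $r$ be an envelope with $-\dot r\le\mu_0r$ for all large $t$. This covers both cases of the lemma. Suppose $\|z(0)\|\le\rho$ and $|x|\le\rho r$. An ISS-Lyapunov function implies [16] that

$$\|z(t)\|\le\beta(\|z(s)\|,t-s)+\chi\Big(\sup_{[s,t]}|x|\Big)$$

for some $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K_\infty$. Taking $s=0$ gives $\|z\|\le Z:=\beta(\rho,0)+\chi(\rho)$. Taking $s=t/2$ then gives $\|z(t)\|\le\beta(Z,t/2)+\chi(\rho r(t/2))$. So there is $T_1$, independent of the solution, after which

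$$\|z\|\le\min\{1,\mu_0/(ML)\},\qquad |x|\le1,\qquad -\dot r\le\mu_0r .$$

For $t\ge T_1$, variation of constants gives

$$\|z(t)\|\le Me^{-3\mu_0(t-T_1)}+\int_{T_1}^te^{-3\mu_0(t-s)}\big(\mu_0\|z(s)\|+ML\rho\,r(s)\big)\,ds .$$

Let $H$ be the maximum of $\|z\|/r$ on a compact interval starting at $T_1$. Since $r(s)\le e^{\mu_0(t-s)}r(t)$,

$$H\le\frac{M}{r(T_1)}+\frac H2+\frac{ML\rho}{2\mu_0}.$$

This bounds $H$ independently of the interval. On $[0,T_1]$ we have $\|z\|/r\le Z/r(T_1)$. ∎
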